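# Sharp sample size thresholds for structured analysis of the high-dimensional FMR model with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite mixture of regression (FMR) model, an important covariate is homogeneous if it has the same coefficient in all subpopulations, and heterogeneous otherwise. We ask how many observations the homogeneous covariates cost when the goal is to identify the heterogeneous ones. Consider a Gaussian FMR model with a fixed number of subpopulations, weights bounded below, bounded error variances, and $p=s^{a+o(1)}$ independent standard Gaussian covariates, where $a>1$. There are at most $s$ homogeneous effects, of unrestricted size, and at most $s/\log^2s$ heterogeneous covariates, whose distinct coefficients differ by at least a fixed amount. The minimax sample size for exact identification is shown to be $(4a-3+o(1))s$. This is below the usual order $s\log p$, and at this sample size the worst-case error in estimating the regression vectors still diverges. The result belongs to a sequence of sharp thresholds $\{1+2r(a-1)\}s$, which also covers the identification of partially homogeneous covariates and the estimation of covariate effects. The upper bounds extend to any known covariance matrix and are attained by an exhaustive search.

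**Keywords:** Finite mixture of regression model; Structure of covariate effect; Ultra-high-dimensional data; Minimax threshold

## 1. Introduction

Many populations consist of unobserved subpopulations in which a response depends on covariates in different ways. The finite mixture of regression (FMR) model is a standard description of such data. When covariates are numerous, it is usually fitted with a sparsity penalty. See Khalili and Chen (2007) and Städler et al. (2010).

Liu et al. (2020) drew attention to the *structure of covariate effects*. They divided the important covariates into homogeneous and heterogeneous ones, and noted that with more than two subpopulations a covariate can also be partially homogeneous. They proposed a penalty for finding this structure and proved an oracle inequality for prediction, leaving selection properties to future work. Li et al. (2022) established consistent selection of the sources of heterogeneity for a fixed number of covariates. Also in fixed dimension, Khalili et al. (2026) established consistent feature selection in overspecified mixtures. Zhang et al. (2020) developed high-dimensional inference for the difference between two regression vectors, assuming separated components and a good initial value. Li and Li (2026) obtained minimax estimation rates for partially shared coefficients when memberships are observed. With $s$ important covariates out of $p$, the sparse results in the last two studies require a sample size $n$ of order at least $s\log(p/s)$. Computational barriers in sparse mixtures were examined by Fan et al. (2018) and Arpino and Venkataramanan (2023).

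In the structured analyses just mentioned, the structure is read off an accurate fit of the whole model. An investigator who wants to know why the subpopulations differ may have no interest in the homogeneous effects, even if they make up almost all of the model. This suggests a question that, to our knowledge, has not been examined: *how many observations does each homogeneous covariate cost, if only the heterogeneous covariates are sought?*

The answer lies in the ultra-high-dimensional range $n\ll s\log(p/s)$. For a single regression with Gaussian design, Verzelen (2012) showed that the minimax risk there grows like $\exp\{Cs\log(p/s)/n\}$, with different constants in the upper and lower bounds. For binary coefficients, Reeves et al. (2019) located the recovery threshold at $2s\log(p/s)/\log(1+s/\sigma^2)$, with a lower bound for $s\le p^{1/2-\epsilon}$. Both studies concern the high-dimensional vector itself. A lower bound for that vector does not rule out learning a few features of the mixture.

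In this article, we answer the question for Gaussian FMR models with independent Gaussian covariates, $p$ polynomially larger than $s$, few heterogeneous covariates, and a fixed gap between distinct coefficients. A task that depends on the $r$th moment of a covariate's coefficient distribution has the sharp minimax threshold

$$n_r^*=s+2r\,\frac{s\log(p/s)}{\log s}.\tag{1}$$

Identifying the heterogeneous covariates corresponds to $r=2$, and the partially homogeneous structure corresponds to the higher even values. The lower bound covers the entire polynomial range, including $s\gg\sqrt p$.

Section 2 describes the estimator and gives finite-sample upper and lower bounds. Section 3 derives the thresholds, and Section 4 discusses their limitations. The proofs of the theorems are in Appendix A.

## 2. Methods

### 2.1. Data, model, and estimation

We observe $n$ independent pairs $(\mathbf x_i,y_i)$ with

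$$y_i=\mathbf x_i^T\beta_{z_i}+\sigma_{z_i}\varepsilon_i,\qquad P(z_i=q)=\mu_q,\quad q=1,\dots,Q.\tag{2}$$

The memberships $z_i$ are unobserved, $\varepsilon_i\sim N(0,1)$, and $\mathbf x_i,z_i,\varepsilon_i$ are independent. There are no intercepts. Denote the collection of all $(\mu_q,\beta_q,\sigma_q)$ as $\theta$.

For covariate $j$, let $B_j=\{\beta_{1j},\dots,\beta_{Qj}\}$ be its set of effects, and let $d_j=|B_j|$. The heterogeneous and homogeneous covariates are

$$J_1=\{j:d_j\ge2\},\qquad J_2=\{j:d_j=1,\ B_j\ne\{0\}\}.$$

A covariate with $1<d_j<Q$ is partially homogeneous. These definitions refer to $\beta_q$. Liu et al. (2020) penalize $\beta_q/\sigma_q$, which gives the same structure when the variances are equal. The following conditions are used throughout.

**Condition 1.** *The integer $Q\ge2$ and the constant $0<\mu_0\le4^{1-Q}$ are fixed. The parameter space $\Theta$ consists of all $\theta$ with $\mu_q\ge\mu_0$, $0<\sigma_q\le1$, $|J_1|\le k$, and $|J_2|\le s$.*

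**Condition 2.** *$\mathbf x_i\sim N_p(0,\Sigma)$, where $\Sigma$ is known and invertible, and the covariates are scaled so that $(\Sigma^{-1})_{jj}=1$.*

**Condition 3.** *For a fixed $\kappa\in(0,1/2)$, we have $1\le s\le(1-\kappa)n$, $n^{1+\kappa}\le p\le n^{1/\kappa}$, and $1\le k\le n/\log^2n$.*

The coefficients have no upper bound, and the homogeneous ones have no lower bound. Components may coincide, so $Q$ is only an upper bound on the number of distinct subpopulations. Write $\|b\|_\Sigma^2=b^T\Sigma b$. Condition 2 gives $|b_j|\le\|b\|_\Sigma$. Constants $c,C$ depend only on $Q,\mu_0,\kappa$. Define

$$L=1+\frac{s\log(ep/s)}{n-s},\qquad R=e^L=e\left(\frac{ep}{s}\right)^{s/(n-s)}.\tag{3}$$

Under Condition 3, $1\le L\le C\log n$.

The estimator uses $m=\lfloor(n-s)/(4L)\rfloor$ held-out observations, with $n_1=n-m$. Its tunings are $\lambda=C_0R$ and $\delta=C_1\sqrt{\log p/m}$, where $C_0$ and $C_1$ are sufficiently large constants.

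*Step 1 (pilot fit).* Choose any vectors $b_1,\dots,b_Q$ that have at most $k$ heterogeneous and $s$ homogeneous coordinates and satisfy

$$\sum_{i\le n_1}\min_l\,(y_i-\mathbf x_i^Tb_l)^2\le2n.\tag{4}$$

*Step 2 (localized moments).* Let $\mathrm{He}_t$ be the probabilists' Hermite polynomial, $\mathrm i=\sqrt{-1}$, and $\tilde{\mathbf x}_i=\Sigma^{-1}\mathbf x_i$. For $l\le Q$, $j\le p$, and $0\le t\le2Q-1$, compute

$$\hat\Psi_{ljt}=\frac1m\sum_{i>n_1}\mathrm{Re}\left\{\mathrm i^{-t}e^{\mathrm i(y_i-\mathbf x_i^Tb_l)/\lambda}\right\}\mathrm{He}_t(\tilde x_{ij}).$$

Its conditional expectation given the first $n_1$ observations is

$$\Psi_{ljt}(\theta)=\sum_qw_{ql}\left(\frac{\beta_{qj}-b_{lj}}{\lambda}\right)^t,\qquad w_{ql}=\mu_q\exp\left\{-\frac{\sigma_q^2+\|\beta_q-b_l\|_\Sigma^2}{2\lambda^2}\right\}.\tag{5}$$

*Step 3 (simplest compatible structure).* Let $\mathcal C$ be the set of $\theta'\in\Theta$ with

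$$\max_q\min_l\|\beta_q'-b_l\|_\Sigma\le\lambda,\qquad\max_{l,j,t}|\Psi_{ljt}(\theta')-\hat\Psi_{ljt}|\le\delta.$$

For each $j$, choose a $\theta'\in\mathcal C$ that minimizes $d_j(\theta')$. Report $\hat d_j=d_j(\theta')$ and $\hat B_j=B_j(\theta')$. If a step has no solution, the output is arbitrary.

**Rationale.** The pilot is accurate only to within $\lambda$, which may diverge. Its error is therefore treated as additional Gaussian noise, and that noise cancels from the moments in (5) apart from the positive weights. The weights also suppress components that are far from $b_l$, so very large heterogeneous effects do no harm. Only a fraction of order $1/L$ of the sample is held out, because a fixed fraction would change the exponent in (3). Fourier transforms of residuals were used for mixtures of regressions by Chen et al. (2020). Step 3 follows the moment comparison approach of Wu and Yang (2020).

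**A toy example.** Take two subpopulations with equal weights and variances, and a pilot $b_l$ midway between $\beta_1$ and $\beta_2$. If the two coefficients of covariate $j$ differ by $\Delta$, then $\Psi_{lj1}=0$ and $\Psi_{lj2}/\Psi_{lj0}=\Delta^2/(4\lambda^2)$. The difference becomes visible at $\Delta\asymp\lambda\sqrt\delta$. This can be small even when $\lambda$ is large.

### 2.2. Computation

Step 1 can be carried out by enumerating supports and membership assignments and solving a least squares problem for each. Step 3 is a further nonconvex search. The procedure shows what is statistically possible. No polynomial running time is claimed.

### 2.3. Statistical properties

For $\Delta>0$, consider the following tasks, indexed by $r=1,\dots,2Q-1$.

- **Structure ($r=2d$).** Recover $\{j:d_j>d\}$ exactly, over those $\theta\in\Theta$ for which distinct elements of each $B_j$ differ by at least $\Delta$. For $r=2$, this set is $J_1$.
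- **Effects ($r=2d-1$).** Over all $\theta\in\Theta$, estimate every $B_j$ with $d_j\le d$ to Hausdorff distance less than $\Delta/2$.

Let $\mathcal E_r(\Delta)$ be the minimax probability of failing at task $r$.

**Theorem 1.** *Assume Conditions 1–3, and let $n$ be sufficiently large. If*

$$\Delta\ge CR\left(\frac{L\log p}{n}\right)^{1/(2r)},$$

*then the estimator of Section 2.1 accomplishes task $r$ with probability at least $1-1/p$. For $r=2d$, the estimated set is $\{j:\hat d_j>d\}$.*

**Theorem 2.** *Assume Conditions 1–3 with $\Sigma=I$, and let $n$ be sufficiently large. For every $\Delta>0$ and $1\le r\le2Q-1$,*

$$\mathcal E_r(\Delta)\ge\frac12-C\sqrt{nL}\left\{\left(\frac\Delta R\right)^r+\frac1n\right\}.$$

*This holds even if $k=1$, all $\sigma_q=1$, and the task concerns one prespecified covariate.*

**Remarks.** For independent covariates, the minimax resolution of task $r$ is thus

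$$\left(\frac{ep}{s}\right)^{s/(n-s)}n^{-1/(2r)},$$

up to a factor $C(\log n)^{3/(2r)}$. One estimator attains it for all $r$, without knowing $\Delta$ or the $d_j$. The powers of $n$ are those of univariate mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). The first factor is the price of the homogeneous covariates, and its exact exponent is what produces sharp thresholds.

## 3. Sample size thresholds

**Corollary 1.** *Assume Conditions 1 and 2, and fix $\Delta>0$ and $1\le r\le2Q-1$. Let $s\to\infty$ with $\log p/\log s\to a\in(1,\infty)$ and $1\le k\le s/\log^2s$. Put $\omega=\log\log s/\log s$, and define $n_r^*$ by (1).*

*(a) If $n\ge(1+3\omega)n_r^*$, then $\mathcal E_r(\Delta)\to0$.*

*(b) If $\Sigma=I$ and $n\le(1-3\omega)n_r^*$, then $\liminf\mathcal E_r(\Delta)\ge1/2$.*

**Proof.** Since $\mathcal E_r$ is nonincreasing in $n$, it suffices to consider the two boundary values, rounded to integers. For these, $n/s\to1+2r(a-1)$, Condition 3 holds for some $\kappa$, and

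$$2rL=\frac{n_r^*-s}{n-s}\log s+O(1).$$

In case (a), this gives $R^{2r}=O(s/\log^3s)$, so $R^{2r}L\log p/n\to0$ and Theorem 1 applies. In case (b), $R^{-2r}=O\{1/(s\log^3s)\}$, so $nL/R^{2r}\to0$ and Theorem 2 applies. ∎

**Table 1.** Observations needed per homogeneous covariate, in the setting of Corollary 1 with $\Sigma=I$.

| $r$ | Task | $\lim n_r^*/s$ | $p=s^2$ |
|---|---|---|---|
| $1$ | Estimate each homogeneous coefficient | $2a-1$ | $3$ |
| $2$ | Identify the heterogeneous covariates | $4a-3$ | $5$ |
| $3$ | Estimate the effects of covariates with at most two values | $6a-5$ | $7$ |
| $2d$ | Identify covariates with more than $d$ values | $1+4d(a-1)$ | $4d+1$ |
| $2Q-1$ | Estimate the effects of all covariates | $1+(4Q-2)(a-1)$ | $4Q-1$ |

The threshold for identifying $J_1$ does not depend on $Q$. Determining every $d_j$ means solving all the even tasks, so its threshold is $n^*_{2Q-2}$, which is linear in $Q$. For $r=1$, the second term of (1) agrees asymptotically with the threshold of Reeves et al. (2019) at fixed noise level. The extra $s$ observations pay for the unknown magnitudes.

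At all of these sample sizes, $R$ grows polynomially in $s$. For $\Sigma=I$, every estimator of the homogeneous coefficient vector then has worst-case Euclidean error of order at least $R$, as noted after Lemma 3. The structure can therefore be identified exactly when the regression vectors cannot be estimated.

The homogeneous effects used in the lower bound are individually small. Near $n_2^*$, each has size $s^{-1/4+o(1)}$. The obstacle to identifying heterogeneity is a background of many weak shared effects, which minimum signal conditions exclude by assumption.

## 4. Discussion

For polynomially many independent Gaussian covariates, the cost of the homogeneous effects in structured analysis has been determined to its leading constant. Several limitations remain. The finite-sample bounds differ by logarithmic factors. The window $\omega$ closes slowly, so Table 1 should not be read as a guide for small studies, and no numerical study is reported. The estimator needs $\Sigma$ and the bounds in Condition 1, and the lower bound is proved only for $\Sigma=I$. We make no claim that the penalized estimator of Liu et al. (2020), or any efficient algorithm, attains these thresholds.

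## Appendix A. Proofs

Throughout, $n$ is sufficiently large in terms of $Q,\mu_0,\kappa$.

### A.1. Proof of Theorem 1

We use Proposition A.3 of Halko et al. (2011), which they derive from a bound of Chen and Dongarra. If $\mathbf G$ is an $n_0\times D$ standard Gaussian matrix with $n_0\ge D\ge2$, its smallest singular value satisfies

$$P\{\sigma_{\min}(\mathbf G)\le t\}\le\left(\frac{e\sqrt{n_0}\,t}{n_0-D+1}\right)^{n_0-D+1}.\tag{6}$$

**Lemma 1.** *With probability at least $1-e^{-cn}$, a solution of (4) exists, and every solution satisfies $\max_q\min_l\|\beta_q-b_l\|_\Sigma\le C_0R$.*

**Proof.** With probability $1-e^{-cn}$, each membership occurs at least $\mu_0n_1/2$ times among the first $n_1$ observations, and $\sum_i\varepsilon_i^2\le2n$. The true vectors then solve (4). Condition on the memberships.

A *configuration* consists of a labeling $\hat z\in\{1,\dots,Q\}^{n_1}$, a set $H\supseteq J_1$ of size $2k$, and a set $S$ of size $s$. The number of configurations is at most

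$$Q^np^{2k}(ep/s)^s\le e^{Cn}R^{n-s}.$$

Fix one, and let $E_H,E_S$ be the corresponding coordinate subspaces. Choose a subspace $V$ of dimension $s+1$, $\Sigma$-orthogonal to $E_H$, such that $E_H+V$ contains $\beta_1$ and $E_S$. Choose also a subspace $U\subset\mathbb R^{n_1}$ of dimension $2kQ^2$ that contains all vectors $(\mathbf x_i^Th_{z_i\hat z_i})_{i\le n_1}$ with $h_{ql}\in E_H$. It can be taken to depend on the design only through the columns in $H$.

In a $\Sigma$-orthonormal basis, the design restricted to $V$ is a standard Gaussian matrix independent of those columns. Its projections $\mathbf A$ onto $U^\perp$ and $\mathbf A'$ onto $U$ are therefore independent standard Gaussian matrices. Put $n_2=n_1-2kQ^2-s$. Condition 3 gives $n_2\ge(n-s)\{1-1/(2L)\}$, so $n_2\ge\kappa n/2$ and $R^{n_2}\ge e^{-n}R^{n-s}$.

Apply (6) conditionally on $\mathbf A'$, and use the standard bound $E(1+\|\mathbf A'\|/\sqrt n)^{n_2}\le C^{n_2}$. This yields

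$$P\left\{\sigma_{\min}(\mathbf A)\le\frac{\sqrt n+\|\mathbf A'\|}{C_2R}\right\}\le\left(\frac C{C_2R}\right)^{n_2}.\tag{7}$$

For large $C_2$, the event in (7) occurs for no configuration, with probability $1-e^{-cn}$.

A second union bound with (6), over at most $2^np^{2k}\le e^{Cn}$ choices, shows that with probability $1-e^{-cn}$,

$$\sum_{i\in I}(\mathbf x_i^Th)^2\ge cn\|h\|_\Sigma^2\tag{8}$$

for all $2k$-sparse $h$ and all $I\subseteq\{1,\dots,n_1\}$ with $|I|\ge\mu_0n_1/(2Q)$.

Now take a solution of (4). Let $\hat z_i$ attain the minimum in (4). Let $H$ contain $J_1$ and the solution's heterogeneous coordinates, and let $S$ contain its homogeneous coordinates. Then $\beta_q-b_l=v+h_{ql}$, where $h_{ql}\in E_H$ and $v\in V$ does not depend on $(q,l)$.

The vector with entries $\mathbf x_i^T(\beta_{z_i}-b_{\hat z_i})$ has norm at most $\sqrt{8n}$. It equals $\mathbf Av+\mathbf A'v+u$, where $u=(\mathbf x_i^Th_{z_i\hat z_i})_i\in U$. Projecting onto $U^\perp$ gives $\|\mathbf Av\|\le\sqrt{8n}$. Since the event in (7) does not occur,

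$$(\sqrt n+\|\mathbf A'\|)\|v\|_\Sigma\le C_2R\sqrt{8n}.$$

Hence $\|v\|_\Sigma\le CR$ and $\|u\|\le CR\sqrt n$. For each $q$, some cell $\{i:z_i=q,\hat z_i=l\}$ has at least $\mu_0n_1/(2Q)$ elements. For this $l$, (8) gives $\|h_{ql}\|_\Sigma\le CR$. ∎

**Lemma 2.** *Let $\theta,\theta'\in\mathcal C$ and fix $j$. Put $d=d_j(\theta)$, $d'=d_j(\theta')$, and $t=\min(2d',d+d'-1)$. Every point of $B_j(\theta)$ is within $C\lambda\delta^{1/t}$ of $B_j(\theta')$.*

**Proof.** Fix $q$, and choose $l$ with $\|\beta_q-b_l\|_\Sigma\le\lambda$. By (5), $\Psi_{lj\cdot}(\theta)$ and $\Psi_{lj\cdot}(\theta')$ are the moments of positive measures $\nu$ and $\nu'$ with $d$ and $d'$ atoms. These moments agree to within $2\delta$ up to order $2Q-1\ge t$. The point $u_0=(\beta_{qj}-b_{lj})/\lambda$ lies in $[-1,1]$ and has $\nu$-mass at least $\mu_0/e$.

Let $h=\min\{1,\operatorname{dist}(u_0,\operatorname{supp}\nu')\}$, and suppose $h>0$. The polynomial $g_u(x)=(x-u)/(1+|u|)$ has coefficients of $\ell_1$ norm one. If $|u-u_0|\ge h$, then $|g_u(u_0)|\ge h/3$.

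If $t=2d'$, let $g$ be the product of $g_u^2$ over the atoms of $\nu'$. Otherwise, let $g$ be the product of $g_u$ over all atoms of $\nu$ or $\nu'$ at distance at least $h$ from $u_0$. In both cases, $g$ has degree at most $t$ and coefficient norm at most one. It vanishes on the support of $\nu'$ and does not change sign on the support of $\nu$. Consequently,

$$\frac{\mu_0}e\left(\frac h3\right)^t\le\left|\int g\,d(\nu-\nu')\right|\le2\delta.$$

Since $\delta\to0$, we have $h<1$, and the claim follows. ∎

**Proof of Theorem 1.** Gaussian integration by parts gives

$$E\{e^{\mathrm i\mathbf x^Tb}\,\mathrm{He}_t(\tilde x_j)\}=(\mathrm ib_j)^te^{-\|b\|_\Sigma^2/2},$$

which proves (5). Each summand of $\hat\Psi_{ljt}$ is bounded in absolute value by $|\mathrm{He}_t(\tilde x_{ij})|$, where $\tilde x_{ij}\sim N(0,1)$. Truncate at $|\tilde x_{ij}|\le\log n$. Both the resulting bias and the probability that any truncation occurs are smaller than every power of $1/n$.

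The truncated summands have bounded variance and size at most $C\log^{2Q}n$, while $m\ge cn/\log n$. Bernstein's inequality therefore gives $\max|\hat\Psi_{ljt}-\Psi_{ljt}(\theta)|\le\delta$ with probability at least $1-1/(2p)$. Together with Lemma 1, this shows that $\theta\in\mathcal C$ with probability at least $1-1/p$.

On this event, $\hat d_j\le d_j$ for all $j$. If $\hat d_j\le d<d_j$, Lemma 2 and the pigeonhole principle put two distinct elements of $B_j$ within $2C\lambda\delta^{1/(2d)}$ of each other. If $d_j\le d$, applying Lemma 2 in both directions bounds the Hausdorff distance between $\hat B_j$ and $B_j$ by $C\lambda\delta^{1/(2d-1)}$. Since $\lambda=C_0R$ and $\delta\le C\sqrt{L\log p/n}$, both assertions follow. ∎

### A.2. Proof of Theorem 2

We embed the sample in a slightly larger one, of size $N=n+\lceil n/L\rceil$. Lemmas 3–5 show that one observation carries little information about covariate 1, even when the other $N-1$ observations are used to learn the homogeneous effects. Lemma 6 converts this into a bound for the whole sample. Let $\varphi$ be the standard normal density.

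*Two laws for the effect of covariate 1.* For $b=0,1$, let $G_b$ put mass $2^{1-r}\binom ri$ at $i\Delta$, for each $0\le i\le r$ with $i\equiv b\pmod2$.

For $r=2d$, these laws have $d+1$ and $d$ atoms, spaced $2\Delta$ apart. For $r=2d-1$, each has $d$ atoms, and their supports are at Hausdorff distance $\Delta$. A solution of task $r$ thus gives a test between $G_0$ and $G_1$.

All masses are at least $4^{1-Q}$. If there are fewer than $Q$ atoms, split the heaviest into equal parts, each of mass at least $Q^{-2}\ge4^{1-Q}$.

*A prior for the homogeneous effects.* Constants $c_0\in(0,1)$ and $L_0$ are chosen in Lemma 3. If $L\le L_0$, put $\alpha=0$ and $v=1$.

Otherwise, put $v=c_0R$, $s'=s-1$, and $M=\lfloor(p-1)/s\rfloor$. Take $s'$ disjoint blocks of $M$ indices from $\{2,\dots,p\}$, and select one index from each, uniformly and independently. Independently, draw $g$ uniformly from $[1,2]^{s'}$ and put $\gamma=g/\|g\|$. Let $\alpha$ have the entries of $\sqrt{v^2-1}\,\gamma$ at the selected indices, and zeros elsewhere.

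In both cases, $1+\|\alpha\|^2=v^2$ and $cR\le v\le R$. Give covariate 1 the law $G_b$, the other covariates the coefficients $\alpha$, and all errors variance one. The resulting models belong to $\Theta$, with $|J_1|\le1$.

Let $\mathcal D$ consist of $n'=N-1$ observations from $\tilde y=\mathbf x^T\alpha+\varepsilon$. The next lemma uses a truncated second moment argument, as in Reeves et al. (2019). It bounds the overlap of two posterior draws and does not require the data to be close to pure noise.

**Lemma 3.** *The constants $c_0$ and $L_0$ can be chosen so that the following holds. Let $\alpha,\alpha'$ be independent draws from the posterior given $\mathcal D$. Put $\rho=\alpha^T\alpha'/v^2\in[0,1)$ and $\eta=n^{-\kappa/3}$. Then $P(\rho>\eta)\le e^{-\sqrt n}$.*

**Proof.** Only the case $L>L_0$ needs proof. Take $L_0\ge8/\kappa$ and put $\Lambda=s'\log M$. By (3) and Condition 3,

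$$\frac{\kappa nL}2\le(n-s)L-4n\le\Lambda\le nL,\qquad M\ge\frac{n^\kappa}2.\tag{9}$$

In particular, $s'\ge cn/\log n$ and $n'/s'\le4\log M/(\kappa L)$.

Let $P_0$ be the law under which the response vector $\tilde{\mathbf y}\sim N(0,v^2I)$ is independent of the design. Let $\ell_\alpha$ be the likelihood ratio of $\mathcal D$ relative to $P_0$, and let $\ell$ be its prior average. The density of $(\alpha,\alpha',\mathcal D)$ relative to two independent prior draws and $P_0$ is $\ell_\alpha\ell_{\alpha'}/\ell$. Under the true law,

$$P(\ell<e^{-\eta s'/2})\le e^{-\eta s'/2},\qquad P(\|\tilde{\mathbf y}\|^2>2n'v^2)\le e^{-cn}.$$

Integrating over the design gives a product of bivariate normal densities. For $\|\tilde{\mathbf y}\|^2\le2n'v^2$,

$$E_0(\ell_\alpha\ell_{\alpha'}\mid\tilde{\mathbf y})=(1-\rho^2)^{-n'/2}\exp\left\{\frac{\rho\|\tilde{\mathbf y}\|^2}{(1+\rho)v^2}\right\}\le W:=(1-\rho)^{-n'/2}e^{2n'\rho}.$$

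Writing $E_\pi$ for expectation over two independent prior draws, we obtain

$$P(\rho>\eta)\le e^{-\eta s'/2}+e^{-cn}+e^{\eta s'/2}E_\pi\{W\,I(\rho>\eta)\}.\tag{10}$$

Under the prior, the number $K$ of blocks in which the two draws select the same index is Binomial$(s',1/M)$, and it is independent of $\gamma,\gamma'$. All entries of $\gamma$ and $\gamma'$ lie between $1/(2\sqrt{s'})$ and $2/\sqrt{s'}$. It follows that $\rho\le4K/s'$ and

$$1-\rho=\frac{1+\|\alpha-\alpha'\|^2/2}{v^2}\ge\max\left\{\frac1{v^2},\ \frac{\|\gamma-\gamma'\|^2}2,\ \frac{s'-K}{4s'}\right\}.\tag{11}$$

*The range $\eta<\rho\le1-1/L$.* Convexity gives $-\log(1-\rho)\le2\rho\log L$. Hence, for large $L_0$,

$$W\le\exp\{n'\rho(2+\log L)\}\le M^{K/4}.$$

In this range $K\ge\eta s'/4$. For $j\ge\eta s'/4$, (9) gives $P_\pi(K=j)\le\{es'/(jM)\}^j\le M^{-j/2}$. The contribution to the expectation in (10) is at most $2M^{-\eta s'/16}\le e^{-\eta s'}$.

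*The range $\rho>1-1/L$.* By (11), $K\ge s'(1-4/L)$. By (9), this event has probability at most

$$2^{s'}e^{-\Lambda(1-4/L)}\le e^{9n}R^{-(n-s)}.$$

Also by (11), $W\le C^n\max(v^{-1},\|\gamma-\gamma'\|)^{-n'}$.

If $\|\gamma-\gamma'\|\le t$, then $g$ lies in a cylinder with axis $\gamma'$, length $4\sqrt{s'}$, and radius $2\sqrt{s'}\,t$. Its volume gives $P_\pi(\|\gamma-\gamma'\|\le t)\le C^nt^{s'-1}$. Summing over dyadic values of $t$,

$$E_\pi\max(v^{-1},\|\gamma-\gamma'\|)^{-n'}\le C^nv^{n'-s'+1}\le C^ne^{2n}v^{n-s}.$$

The last inequality uses $v\le e^L$ and $n'-n\le n/L$. By independence, this range contributes at most $C^n(v/R)^{n-s}=C^nc_0^{n-s}$, where $C$ depends on neither $c_0$ nor $L_0$.

Choose $c_0$ so that this is at most $e^{-n}$. Then enlarge $L_0$ so that $c_0e^{L_0}\ge2$. Since $\eta s'\ge cn^{1-\kappa/3}/\log n$, (10) proves the lemma. ∎

This also justifies the estimation claim in Section 3. If $L>L_0$ and both posterior draws are within $\|\alpha\|/2$ of an estimator, then $\rho\ge1/4$. By conditional independence, no estimator is within $\|\alpha\|/2\asymp R$ of $\alpha$ with probability greater than $e^{-\sqrt n/2}$.

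For a fresh covariate vector $\mathbf x$, let

$$f(t)=E\{v\varphi(vt-\mathbf x^T\alpha)\mid\mathbf x,\mathcal D\}$$

be the predictive density of $(\mathbf x^T\alpha+\varepsilon)/v$. It does not depend on the first coordinate $\xi$ of $\mathbf x$, and $Ef(t)=\varphi(t)$. The next lemma is a local form of the principle that small overlaps give Gaussian projections (Diaconis and Freedman, 1984).

**Lemma 4.** *Uniformly over $|t|\le2\log n$,*

$$Ef^{(r)}(t)^2\le C(1+|t|)^{2r}\varphi(t)^2,\qquad P\{f(t)<\varphi(t)/2\}\le Cn^{-4}.$$

**Proof.** Take independent posterior draws $\alpha_1,\alpha_2,\dots$. Integrating over $\mathbf x$ gives

$$E\prod_jf(t_j)=E\varphi_\Gamma(t_1,t_2,\dots),$$

where $\varphi_\Gamma$ is the centered normal density whose covariance $\Gamma$ has unit diagonal and off-diagonal entries $\alpha_j^T\alpha_l/v^2$.

First use two draws, and differentiate $r$ times in each argument at $(t,t)$. If $\rho\le\eta$, the result is at most $C(1+|t|)^{2r}\varphi(t)^2$, because $\eta t^2\le1$. It is always at most $Cv^{2r+2}\le n^C$. Since $\varphi(t)\ge e^{-C\log^2n}$, Lemma 3 makes the contribution of $\rho>\eta$ negligible. This proves the first bound.

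Next use $2h$ draws, where $h=\lceil15/\kappa\rceil$. Then $E\{f(t)/\varphi(t)-1\}^{2h}=EF(\Gamma)$, where

$$F(\Gamma)=\sum_{S\subseteq\{1,\dots,2h\}}(-1)^{|S|}(\det\Gamma_S)^{-1/2}\exp\left\{\frac{t^2}2\mathbf 1^T(I-\Gamma_S^{-1})\mathbf 1\right\}$$

and the empty set contributes one. As a function of the off-diagonal entries, $F$ is holomorphic and bounded by $C$ on the complex polydisc of radius $c/(1+t^2)$.

If all off-diagonal entries in one row vanish, the terms cancel in pairs and $F=0$. Every monomial in the power series of $F$ therefore involves all $2h$ indices, and so has degree at least $h$. When all off-diagonal entries are at most $\eta$, the Schwarz lemma applied to $z\mapsto F\{I+z(\Gamma-I)\}$ gives

$$|F(\Gamma)|\le C\{\eta(1+t^2)\}^h\le Cn^{-4}.$$

The remaining event has probability at most $Ce^{-\sqrt n}$, and on it $|F|\le\{1+v/\varphi(t)\}^{2h}\le e^{C\log^2n}$. Markov's inequality completes the proof. ∎

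Put $w=\Delta\xi/v$. When the effect of covariate 1 has law $G_b$, the predictive density of $y/v$ is

$$f_b(t)=2^{1-r}\sum_{i\equiv b\ (\mathrm{mod}\ 2)}\binom rif(t-iw).$$

**Lemma 5.** *We have*

$$T:=E\int\frac{(f_0-f_1)^2}{f_0+f_1}\,dt\le C\{(\Delta/R)^{2r}+n^{-2}\}.$$

**Proof.** Condition on $\xi$. If $|w|>1/r$, the integral is at most $2\le Cw^{2r}$. Suppose $|w|\le1/r$. The finite difference formula gives

$$f_0(t)-f_1(t)=2^{1-r}w^r\int_{[0,1]^r}f^{(r)}\Big(t-w\sum_iu_i\Big)\,du.$$

For $|t|\le\log n$, Lemma 4 implies

$$E\{f_0(t)-f_1(t)\}^2\le Cw^{2r}(1+|t|)^{2r}e^{2|t|}\varphi(t)^2.\tag{12}$$

If $f(t)\ge\varphi(t)/2$, the denominator is at least $2^{-r}\varphi(t)$. By (12), this event contributes at most $Cw^{2r}$ after integration over $t$.

On the complementary event, bound the integrand by $|f_0-f_1|$. The Cauchy–Schwarz inequality, (12), and Lemma 4 give a contribution of at most $Cn^{-2}$.

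For $|t|>\log n$, bound the integrand by $f_0+f_1$. Since $Ef=\varphi$, this contributes at most $n^{-2}$. Finally, average over $\xi$ and use $v\ge cR$. ∎

**Lemma 6.** *Let $P^{(b)}$ be the law of $n$ observations under $G_b$, averaged over the prior for $\alpha$. The total variation distance between $P^{(0)}$ and $P^{(1)}$ is at most $2\pi\sqrt{nLT}$.*

**Proof.** Fix $u\in(0,1)$ and generate $N$ observations with a common $\alpha$. For observation $i$, draw an independent switch $I_i\sim\text{Bernoulli}(u)$, and then draw the effect of covariate 1 from $G_{I_i}$. Define

$$S_i=\frac{I_i-u}{u(1-u)},\qquad\zeta_i=E_u(S_i\mid\text{all }N\text{ observations}).$$

Revealing the effects of covariate 1 in observations $2,\dots,N$ can only increase the second moment of $\zeta_1$. Once these effects are subtracted, those observations form a sample $\mathcal D$. The conditional expectation of $S_1$ becomes $(f_1-f_0)/\{(1-u)f_0+uf_1\}$, evaluated at $y_1/v$. Hence

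$$E_u\zeta_1^2\le E\int\frac{(f_1-f_0)^2}{(1-u)f_0+uf_1}\,dt\le\frac T{u(1-u)}.\tag{13}$$

Let $\psi\in[0,1]$ be a function of the first $n$ observations. Differentiating the law of the switches gives $\frac d{du}E_u\psi=\sum_{i\le n}E_u(\psi S_i)$. For $i>n$, independence gives $E_u(\psi S_i)=0$. Put $a_i=1$ for $i\le n$ and $a_i=-n/(N-n)$ for $i>n$. Then

$$\frac d{du}E_u\psi=E_u\Big(\psi\sum_{i\le N}a_i\zeta_i\Big).$$

The $\zeta_i$ are exchangeable and $\sum_ia_i=0$, so

$$E_u\Big(\sum_ia_i\zeta_i\Big)^2=(E_u\zeta_1^2-E_u\zeta_1\zeta_2)\sum_ia_i^2\le\frac{2nN}{N-n}E_u\zeta_1^2\le4nL\,E_u\zeta_1^2.$$

By (13) and the Cauchy–Schwarz inequality,

$$\Big|\frac d{du}E_u\psi\Big|\le2\sqrt{\frac{nLT}{u(1-u)}}.$$

Integration over $u\in(0,1)$ proves the lemma. ∎

**Proof of Theorem 2.** A procedure for task $r$ gives a test between $P^{(0)}$ and $P^{(1)}$ whose two error probabilities are at most the procedure's worst-case failure probability. By Lemma 6, they sum to at least $1-2\pi\sqrt{nLT}$. Lemma 5 gives the stated bound. ∎
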